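# Regret–Query Length Tradeoffs in Agnostic Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner can compete with an unknown Littlestone class by asking an oracle whether labeled samples are realizable. Attias, Hanneke, and Ramaswami recently showed that the VC dimension controls *how many* such queries suffice, although each of their queries contains the entire history. We ask *how long* the queries must be.

For classes of VC dimension at most $v$ and Littlestone dimension at most $d$, where $1\le v\le d$, sublinear regret is possible if and only if a query may contain
$$s^*(v)=\max\{v+1,\;2v-2\}$$
examples. This threshold depends neither on $d$ nor on the horizon $T$. At the threshold, yes/no answers suffice for regret $O_d(\sqrt{T\log T})$. With one example fewer, even a full empirical risk minimization (ERM) oracle gives no advantage over guessing.

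Slightly longer queries are still costly. For $d=v$ large and lengths between $s^*(v)$ and $2.4v$, the optimal mistake bound with yes/no answers is $2^{2^{\Theta(d)}}$. Once the length is a sufficiently large constant multiple of $v$, the optimal mistake bound drops to $2^{\Theta(d)}$ for every $d\ge v$, as with unrestricted queries.

## 1 Introduction

In online classification, a learner predicts the labels of a stream of instances, and its regret is the number of mistakes it makes beyond those of the best concept in a class $\mathcal C$. For a known class of Littlestone dimension $d$, the optimal deterministic mistake bound on realizable streams is $d$ [Lit88]. The optimal regret on arbitrary streams is $\Theta(\sqrt{dT})$ [BPS09, ABD+21].

The algorithms behind these bounds need detailed knowledge of the class. Assos et al. [AAD+23] and Kozachinskiy and Steifer [KS24] showed that an oracle which fits labeled samples can replace this knowledge. The mistake bound then becomes $2^{O(d)}$, and this growth is necessary [KS24, AHR25]. Even a *weak consistency oracle*, which only reports whether a sample is realizable, is enough [AHR25]. In the agnostic setting, the ADEPT algorithm of Attias, Hanneke, and Ramaswami [AHR26] attains regret $\tilde O(\sqrt{T2^{O(d)}})$ with $O(T^{v+1})$ weak consistency queries, where $v$ is the VC dimension.

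That count gives the same price to every query, and ADEPT's queries contain up to $T$ examples. The shortest queries we know of in earlier online work are those of [KS24]. They contain only the past mistakes, so their length is $O(256^d)$. Since the cost of deciding realizability can grow quickly with the sample size, we ask:

> *How many examples must the oracle handle at once for online learning to be possible, and how does the regret depend on this number?*

The natural guess is $v+1$. Queries of that length expose a forbidden pattern on every $v+1$ points, which is all that Sauer's lemma needs. They can therefore carry out ADEPT's pruning, and $v+1$ is indeed the threshold when the instances are announced in advance (Section 3). For online learning, the guess is correct exactly when $v\le3$.

**Our Contributions.** Table 1 summarizes the results.

1. **A learner at the exact threshold (Section 4).** Weak consistency queries of length $s^*(v)$, on observed instances only, give a deterministic mistake bound of $2^{2^{O(d)}}$. Combining this learner with the pruning of [AHR26] gives regret $O_d(\sqrt{T\log T})$ from $O_d(T^{v+1})$ queries of that length.

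2. **The length–regret tradeoff (Section 4.1).** Queries of length $O(v)$ give $2^{O(d)}$ mistakes and regret $\tilde O(\sqrt{T2^{O(d)}})$. Up to the constant in the exponent, no longer queries can do better.

3. **A matching impossibility result (Section 5).** Below length $s^*(v)$, every learner makes $T/2$ expected mistakes on some realizable stream. This holds even with an ERM oracle, queries on arbitrary points, and any finite number of queries.

4. **A doubly exponential regime (Section 5).** Weak consistency queries of length at most $2.4v$ force $2^{2^{\Omega(v)}}$ mistakes on classes of Littlestone dimension at most $v$. The double exponential in the first result is thus necessary.

| Query length $s$ | Optimal number of mistakes | Source |
|---|---|---|
| $s<s^*(v)$ | $T/2$ in expectation | Theorem 5.1 |
| $s^*(v)\le s\le2.4v$, $v$ large | between $2^{2^{\Omega(v)}}$ and $2^{2^{O(d)}}$ | Theorems 4.1 and 5.2 |
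| $s\ge2800v$ | $2^{\Theta(d)}$ | Theorem 4.4; lower bound from [AHR25] |

*Table 1: Learning with weak consistency queries of length $s$. In the last two rows, each bound $M$ has an agnostic counterpart of order $\sqrt{TM}$ for $T\ge M$, with an extra factor $\sqrt{\log T}$ in the upper bounds.*

We do not locate the second transition between $2.4v$ and $2800v$, and the latter constant is not optimized. We also leave open whether the double exponential is needed when $v$ is fixed and $d$ grows.

## 2 The Learning Model: Online Learning with Short Oracle Queries

We use the protocol of [AHR26]. For $1\le v\le d$, let $\mathcal F_{v,d}$ be the family of nonempty classes $\mathcal C\subseteq\{0,1\}^{\mathcal X}$ with VC dimension at most $v$ and Littlestone dimension at most $d$. The learner knows $v$, $d$ and $T$, but not $\mathcal C\in\mathcal F_{v,d}$. In round $t$:

1. The adversary selects $(x_t,y_t)$, possibly depending on the past, and shows $x_t$.
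2. The learner makes finitely many queries and a possibly randomized prediction $\hat y_t$.
3. The learner sees $y_t$.

The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbb 1[\hat y_t\ne y_t]-\min_{h\in\mathcal C}\sum_{t=1}^T\mathbb 1[h(x_t)\ne y_t].$$
A sample or stream is *realizable* if some concept is consistent with it. Computation between queries is not charged.

**Definition 2.1 (Oracles and Query Length).** A query is a finite labeled sample $S$. Its *length* is the number of distinct examples in it.

- The *weak consistency oracle* reports whether $S$ is realizable.
- An *ERM oracle* returns a concept of $\mathcal C$ with the fewest errors on $S$, as a function on all of $\mathcal X$.

An ERM call also answers the weak consistency query on the same sample. Our upper bounds hold against adaptive adversaries, and our lower bounds use oblivious ones. Standard facts are collected in Appendix B.

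## 3 Background: Pruning with Short Queries and its Limits

ADEPT runs copies of a realizable base learner on different pseudo-label sequences and discards the sequences that are unrealizable. The second part adapts easily to short queries. Call a labeling of $x_1,\dots,x_t$ *locally consistent* if every subsample of length at most $v+1$ is realizable.

**Lemma 3.1.** *There are at most $(t+1)^v$ locally consistent labelings of $x_1,\dots,x_t$.*

**Proof.** If these vectors shattered $v+1$ coordinates, then $\mathcal C$ would shatter the corresponding instances. Apply Sauer's lemma. ∎

If the instances are announced in advance, Hedge over these labelings has regret $O(\sqrt{vT\log T})$. Length $v$ does not suffice even then (Appendix E.1), so the transductive threshold is $v+1$. Online, the difficulty lies in the base learner.

**Bottleneck 1: labelings need not extend.** The simulation in [AHR25] represents a concept by a labeling, which it extends whenever an instance arrives. Short queries cannot certify that this will remain possible. For $s\ge3$, consider the indicators of the sets $\{a_i\}$ and $\{b_i,x\}$, for $1\le i<s$. The all-zero labeling of the $a_i$ and $b_i$ passes every query of length $s$, yet each of its two extensions to $x$ fails one.

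**Bottleneck 2: only earlier instances are available.** A new instance can be queried together with its predecessors, but not with its unknown successors. A class can hide the label of an instance from all short queries of the first kind, while keeping both dimensions small. This is the source of the term $2v-2$.

**Bypassing the bottlenecks.** Our learner does not maintain concepts. It uses the oracle's answers as Boolean features of the current instance and learns to predict the label from them.

## 4 Phased Voting over Short Tests

**Algorithm Overview.** For a sample $S$ and a label $\ell$, define the *test*
$$\phi_{S,\ell}(x)=\mathbb 1\big[S\cup\{(x,\ell)\}\text{ is realizable}\big].$$
A *test over $Z$* is one in which $S$ has at most $s-1$ examples, with instances in $Z$ and arbitrary labels. A *formula over $Z$* is a binary tree of AND and OR gates whose leaves are constants, tests over $Z$, or negations of such tests. Its *size* is its number of leaves.

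The learner runs Weighted Majority [LW94] on small formulas. When all of them have proved inaccurate, it adds its recent mistakes to $Z$ and starts again. The phase structure follows [AAD+23], where the voters are concepts returned by the oracle.

> **Algorithm 1: ShortVote$(s,L)$**
>
> **Subroutine:** Weak consistency oracle for queries of length at most $s$.
>
> **Initialize:** $Z=\emptyset$.
>
> **For** phase $j=1,2,\dots$:
> 1. Let $\mathcal E_j$ be the formulas over $Z$ of size at most $L$. Give each weight $1$, and set $B_j=\lceil13\log_2|\mathcal E_j|\rceil$.
> 2. Repeat until the phase contains $B_j$ mistakes:
>    - **Predict:** Receive $x_t$, evaluate all tests over $Z$ at $x_t$, and output the weighted majority of $\mathcal E_j$.
>    - **Update:** If the prediction was wrong, halve the weight of each formula that was wrong.
> 3. Add to $Z$ the set $Z_j$ of instances on which these mistakes occurred.

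**Theorem 4.1 (Main Theorem: Learning at the Threshold).** *Let $1\le v\le d$ and $s=s^*(v)$. There is an $L=L(v,d)$ such that ShortVote$(s,L)$ makes at most $2^{2^{O(d)}}$ mistakes on every realizable stream, for every $\mathcal C\in\mathcal F_{v,d}$.*

**Consequences of the Main Theorem.** ADEPT, with its pruning replaced by the check in Lemma 3.1, transfers the guarantee to arbitrary labels.

**Theorem 4.2 (Agnostic Learning).** *Let $s\ge v+1$, and suppose ShortVote$(s,L)$ has mistake bound $M\ge1$ on $\mathcal F_{v,d}$. Then some learner has expected regret $O(\sqrt{TM\log(eT)})$ on $\mathcal F_{v,d}$ and makes at most $4(2M+1)^{s-1}T^{v+1}$ weak consistency queries, each of length at most $s$.*

The exponent of $T$ in the query count is that of [AHR26], though our prefactor depends on $d$. Together with Theorem 5.1, this determines the threshold.

**Corollary 4.3 (Exact Threshold).** *For either oracle and all $1\le v\le d$, queries of length $s$ allow regret $o(T)$ on $\mathcal F_{v,d}$, over every domain, if and only if $s\ge\max\{v+1,2v-2\}$.*

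Full proofs are in Appendix C.

**Proof sketch of Theorem 4.1.**

*Many phases produce twins.* No small formula separates the positive mistakes of a completed phase from its negative mistakes. An induction on the dual Littlestone dimension turns many such phases into a long sequence of oppositely labeled pairs. The two points of each pair look alike to certain tests over the earlier pairs. Moreover, every concept is constant, with few exceptions, on each side of the sequence.

*Short samples fix a concept's typical values.* A forbidden pattern on $v+1$ points of one side splits into two parts. One forces a consistent concept to be mostly right on that side, and the other forces it to be mostly wrong. Exchanging a point with its twin shortens these certificates.

*A long twin sequence is impossible.* The certificates combine into an unrealizable sample of length at most $s^*(v)$ that becomes realizable when its last point is exchanged with its twin. A single test therefore distinguishes the twins, which is a contradiction. ∎

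### 4.1 Tradeoffs between Query Length and Regret

Lengthening the queries by a constant factor removes one exponential. Single tests then suffice as voters.

**Theorem 4.4 (Linear Length).** *For $s=2800v$, ShortVote$(s,1)$ makes at most $2^{O(d)}$ mistakes on realizable streams, for every $\mathcal C\in\mathcal F_{v,d}$. Hence $2^{O(vd)}T^{v+1}$ queries of length $O(v)$ suffice for regret $\tilde O(\sqrt{T2^{O(d)}})$.*

The proof, in Appendix D, takes $O(v)$ random early mistakes and extends their labeling greedily to $O(v)$ random later mistakes. Each extension is made by a voter, so it is often wrong. Uniform convergence and the minimax theorem then give mixtures of concepts that are accurate before a chosen phase and inaccurate after it. A Littlestone class admits few such cut points.

## 5 Lower Bounds for Tradeoffs between Query Length and Regret

Both lower bounds use the domain $[0,1]$ and allow any finite number of queries, on any points.

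**Theorem 5.1 (Below the Threshold).** *Let $s<s^*(v)$. For every $T$ and every randomized learner making ERM queries of length at most $s$, there are a class in $\mathcal F_{v,v}$, a valid ERM oracle, and a realizable stream on which the learner makes at least $T/2$ mistakes in expectation.*

**Theorem 5.2 (Doubly Exponential Regime).** *Let $v$ be sufficiently large. There is an $n=2^{2^{\Omega(v)}}$ such that every randomized learner making weak consistency queries of length at most $2.4v$ has, in the worst case over $\mathcal F_{v,v}$,*

- *at least $\frac12\min\{T,n\}$ expected mistakes on realizable streams, and*
- *expected regret at least $\frac14\min\{T,\sqrt{nT}\}$.*

The query-budget bound of [AHR26] weakens as the number of queries grows, whereas these bounds do not. The bound $\Omega(\sqrt{T2^d})$ of [AHR25] applies to all lengths. For short queries and $d=v$, Theorem 5.2 raises it by a full exponential.

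**Proof sketch.** The class consists of a random target $c$ and of modifications of a few fixed *centers*. A modification flips at most $q$ values of a center. Every flip must move toward $c$, except the flip on the latest instance, which is unrestricted.

Suppose that on any $s$ points, some center is within distance $q$ of $c$. Then the oracle never needs $c$ to answer a query. The current instance is always the latest one available, so the answers do not depend on its label. At the same time, the restriction on the other flips keeps the Littlestone dimension small.

The two constant centers give $s=2q+1$ and Littlestone dimension at most $q+2$. About $2^{0.246q}$ random centers give $s=3q$ and Littlestone dimension below $1.25q$, on doubly exponentially many points. Details are in Appendix E. ∎

## Appendix A: Additional Related Work

**Oracle Complexity.** Daskalakis and Golowich [DG24] introduced the weak consistency oracle for PAC learning, and they charge for the total size of the queries. Recent transductive lower bounds [Li26, Wu26] concern the number of calls. Labelings that are consistent with a class on all small subsets appear in equivalence-query learning [CF20], where the class is known.

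**Origins of the Techniques.** Twin sequences are modeled on two notions from stability theory, splitting and Morley sequences [She90]. We construct them by applying Littlestone's Standard Optimal Algorithm to the dual class, whose dimension is bounded in [HL26]. Treating formula size as a subadditive function of two sets to be separated is classical; see [KW90]. In the lower bounds, hiding future instances in a continuum follows [AHR25], and the passage from mistakes to regret follows [BPS09].

## Appendix B: Additional Preliminaries

The VC dimension is the largest size of a set on which the class realizes every labeling. The Littlestone dimension is the largest depth of a complete binary tree of instances in which every root-to-leaf labeling is realizable. The empty class has Littlestone dimension $-1$. We use the following facts for $\mathcal C\in\mathcal F_{v,d}$.

**(B1) Sauer's lemma.** On $n$ points there are at most $(n+1)^v$ realizable labelings, and at most $(en/v)^v$ if $n\ge v$.

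**(B2) Littlestone dimension [Lit88].** It is at least the VC dimension and at most the mistake bound of any deterministic learner that knows the class. If a nonempty class of finite dimension is split by its value at a point, one part has smaller dimension. The $\tau+1$ thresholds on $\tau$ points have dimension $\lfloor\log_2(\tau+1)\rfloor$.

**(B3) Regret [ABD+21].** A learner that knows $\mathcal C$ can achieve expected regret $O(\sqrt{dn})$ in $n$ rounds.

**(B4) Duality [HL26].** The dual class $\{h\mapsto h(x):x\in\mathcal X\}$ has Littlestone dimension at most some $d^*=2^{O(d)}$.

**(B5) Uniform convergence.** Draw $\kappa\ge v$ independent examples, and let $D$ be the average of their laws. Write $\widehat{\mathrm{err}}(h)$ for the empirical error and $\mathrm{err}(h,D)$ for the error under $D$. For either sign,
$$\mathbb E\sup_{h\in\mathcal C}\pm\big(\widehat{\mathrm{err}}(h)-\mathrm{err}(h,D)\big)\le\sqrt{2v\ln(e\kappa/v)/\kappa}.$$
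This follows from symmetrization, (B1), and Massart's lemma applied to the losses minus $1/2$. We use it only for finitely supported laws.

## Appendix C: Proofs for Section 4

We first record what a completed phase guarantees (Lemma C.1). We then show that long twin sequences do not exist (Lemma C.6), and deduce that there are few phases (Lemma C.7).

**Lemma C.1 (Completed Phases).** *In a completed phase $j$, every formula in $\mathcal E_j$ is wrong on at least a third of the $B_j$ mistake rounds. If at most $m\ge1$ phases are completed, the total number of mistakes is $O(mLs\log(2mLs))$.*

**Proof.** Each mistake multiplies the total weight by at most $3/4$. A formula that is wrong on $a$ of the mistake rounds therefore satisfies $2^{-a}\le|\mathcal E_j|(3/4)^{B_j}$. Hence $a\ge B_j(\log_2\frac43-\frac1{13})\ge B_j/3$.

Let $n$ be the total number of mistakes. In any phase there are at most $\Gamma=2+4(2n+1)^{s-1}$ possible leaves, so $|\mathcal E_j|\le(8\Gamma)^L$. At most $m+1$ phases begin, which gives $n=O(mLs\log(n+2))$ and hence the claim. ∎

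### C.1 Twin sequences

In Sections C.1 and C.2, let $s=s^*(v)$ and
$$k=2^{d+2},\qquad N=2^{v+3}(v+1)k,\qquad n_0=(v+1)(k+2)N,\qquad r=n_0^2.$$
All four numbers are $2^{O(d)}$. Divide $[r]$ into $n_0$ consecutive *segments* of length $n_0$.

Consider pairs of instances $(u_i^0,u_i^1)_{i\in[r]}$ and a map $\beta=(\beta_0,\beta_1):\mathcal C\to\{0,1\}^2$. We use the following terms.

- The *profile* of $h$ is $\beta(h)$. The concept $h$ is *good* if $\beta(h)=(0,1)$.
- An index $i$ is an *exception* of $h$ if $h(u_i^b)\ne\beta_b(h)$ for some $b$.
- A sample *forces* a property if every concept consistent with it has that property.

For $I\subseteq[r]$ and $b\in\{0,1\}$, define the samples
$$I^b_+=\{(u_i^b,b):i\in I\},\qquad I^b_-=\{(u_i^b,1-b):i\in I\}.$$

Finally, set $\Theta_i(x)=1$ if there are sets $Q,R_1,\dots,R_{k+1}$ of indices, all preceding $i$ within its segment, such that:

- $|Q|\le v-2$, the $R_a$ are pairwise disjoint, and $|Q|+|R_a|\le v$ for all $a$;
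- the sample $Q^1_+\cup(R_a)^1_-\cup\{(x,1)\}$ is unrealizable for all $a$.

Otherwise set $\Theta_i(x)=0$. Thus $\Theta_i$ is an OR of ANDs of negated tests over the points of the first $i-1$ pairs. Its size is at most $(k+1)(r+1)^{v(k+2)}$.

**Definition C.2 (Twin Sequence).** The pairs and the map $\beta$ form a *twin sequence* if some concept is good and the following hold for every $i\in[r]$.

- **(T1)** For every concept $h$, some concept has the same profile as $h$, agrees with $h$ on the first $i-1$ pairs, and has no exception $\ge i$.
- **(T2)** If a sample $S$ of length at most $s-1$ on the first $i-1$ pairs is consistent with a good concept, then $S\cup\{(u_i^b,1-b)\}$ is realizable for both values of $b$.
- **(T3)** $\Theta_i(u_i^0)=\Theta_i(u_i^1)$.

The next three lemmas assume a twin sequence.

**Lemma C.3 (Few Exceptions).** *Every concept has at most $k$ exceptions.*

**Proof.** Suppose $h(u_i^b)\ne\beta_b(h)$ at indices $i_1<\dots<i_\tau$. Applying (T1) at $i_a$ gives a concept that equals $1-\beta_b(h)$ on $u^b_{i_1},\dots,u^b_{i_{a-1}}$ and equals $\beta_b(h)$ on $u^b_{i_a},\dots,u^b_{i_\tau}$. Together with $h$, these are the $\tau+1$ thresholds on $\tau$ points. By (B2), $\tau<2^{d+1}$. Sum over $b$. ∎

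In particular, among any $k+1$ disjoint index sets, one contains no exception of a given concept.

A *$b$-split* is a pair $(P,R)$ of disjoint index sets with $|P|+|R|=v+1$ such that $P^b_+$ forces $\beta_b=b$ and $R^b_-$ forces $\beta_b=1-b$. Since a good concept exists, $R\ne\emptyset$.

**Lemma C.4 (Splits Exist).** *For each $b$, every set of $N$ indices contains a $b$-split.*

**Proof.** For each index set $I$ and label $\ell$, fix a concept $h_{I,\ell}$ that has $\beta_b=1-\ell$ and takes the value $\ell$ on all $u_i^b$ with $i\in I$, if such a concept exists.

Draw a uniformly random tuple of $v+1$ distinct indices from the given $N$. Fix a set of positions, a label $\ell$, and one further position. Given the indices $I$ in the former positions, the index in the latter is an exception of $h_{I,\ell}$ with probability at most $k/(N-v)$. There are at most $2^{v+2}(v+1)$ such choices, and $2^{v+2}(v+1)k<N-v$. So there is a set $V$ of $v+1$ indices such that no $h_{I,\ell}$ with $I\subseteq V$ has an exception in $V\setminus I$.

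The VC dimension is at most $v$, so some partition $V=P\sqcup R$ makes $P^b_+\cup R^b_-$ unrealizable. If $h_{P,b}$ or $h_{R,1-b}$ existed, it would be consistent with this sample. Hence neither exists, which says exactly that $(P,R)$ is a $b$-split. ∎

**Lemma C.5 (Shortening a Split).** *For each $b$, every set of $n_0$ indices contains $b$-splits $(P_1,R_1),\dots,(P_{k+1},R_{k+1}),(P,R)$, each lying entirely before the next, such that:*

1. *$|P_1|=\dots=|P_{k+1}|=|P|\le v-1$;*
2. *no good concept is consistent with $(R')^b_-$, where $R'=R\setminus\{\max R\}$.*

**Proof.** Cut the indices into $(v+1)(k+2)$ consecutive groups of size $N$ and choose a split in each. The first parts have sizes in $\{0,\dots,v\}$, so $k+2$ of them have equal size. Take these splits.

Suppose a good concept is consistent with $(R')^b_-$. It has no exception in some $P_a$, so it is consistent with $S=(P_a)^b_+\cup(R')^b_-$. This sample has length at most $v\le s-1$. By (T2) at $\max R$, the sample $(P_a)^b_+\cup R^b_-$ is realizable. But it forces both $\beta_b=b$ and $\beta_b=1-b$. This proves item 2.

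A good concept exists, so item 2 implies $R'\ne\emptyset$. Hence $|R|\ge2$ and $|P|\le v-1$. ∎

**Lemma C.6 (No Twin Sequence).** *No class in $\mathcal F_{v,d}$ has a twin sequence.*

**Proof.** Suppose one exists.

*Step 1: choosing one index per segment.* We claim that each segment contains an index $i$ and a set $Q_i$ of earlier indices, with $|Q_i|\le\max\{v-2,0\}$, such that
$$(Q_i)^1_+\cup\{(u_i^0,1)\}\ \text{ forces }\ \beta_1=1.\tag{1}$$
Apply Lemma C.5 to the segment with $b=1$. If $P=\emptyset$, every concept has $\beta_1=1$, and any $i$ works with $Q_i=\emptyset$.

Otherwise let $i=\max P$. Each sample $P^1_+\cup(R_a)^1_-$ forces both values of $\beta_1$, so it is unrealizable. Also $|P|-1\le v-2$ and $|P|-1+|R_a|=v$. The sets $P\setminus\{i\},R_1,\dots,R_{k+1}$ therefore witness $\Theta_i(u_i^1)=1$.

By (T3), some sets $Q_i,\tilde R_1,\dots,\tilde R_{k+1}$ witness $\Theta_i(u_i^0)=1$. A concept with $\beta_1=0$ has no exception in some $\tilde R_a$, so it is consistent with $(\tilde R_a)^1_-$. It cannot then be consistent with $(Q_i)^1_+\cup\{(u_i^0,1)\}$. This proves (1).

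*Step 2: the contradiction.* Apply Lemma C.5 with $b=0$ to the $n_0$ chosen indices, obtaining new sets $P_1,\dots,P_{k+1}$ and $R'$. Note that $|P_a|+|R'|=v$. Let $W\subseteq R'$ be minimal such that no good concept is consistent with $W^0_-$. Then $W\ne\emptyset$. Put $i=\max W$.

By minimality, some good concept $h$ is consistent with $(W\setminus\{i\})^0_-$. The indices in $W\setminus\{i\}$ lie in segments before that of $i$. By (T1), we may therefore assume that $h$ has no exception in the segment of $i$. It also has no exception in some $P_a$. Thus $h$ is consistent with
$$S=(P_a)^0_+\cup(W\setminus\{i\})^0_-\cup(Q_i)^1_+.$$
All indices in $S$ precede $i$, and
$$|S|\le(v-1)+\max\{v-2,0\}\le s-1.$$
By (T2), some concept $h'$ is consistent with $S\cup\{(u_i^0,1)\}$. The sample $(P_a)^0_+$ forces $\beta_0(h')=0$, and (1) gives $\beta_1(h')=1$. So $h'$ is good and consistent with $W^0_-$, a contradiction. ∎

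### C.2 Bounding the number of phases

Run ShortVote$(s,L)$ on a stream labeled by $c\in\mathcal C$. For a completed phase $j$ and sets $X^b\subseteq c^{-1}(b)$, let $\mu_j(X^0,X^1)$ be the least size of a formula over $Z_1\cup\dots\cup Z_{j-1}$ that equals $b$ on $X^b\cap Z_j$ for both $b$. If there is no such formula, set $\mu_j=\infty$.

The function $\mu_j$ is monotone in each argument. It is also subadditive in each: an AND of two formulas handles a union in the first argument, and an OR handles a union in the second.

For $X\subseteq\mathcal X$, let $\mathrm{rk}(X)$ be the Littlestone dimension of $\{h\mapsto h(x):x\in X\}$. By (B4), $\mathrm{rk}(X)\le d^*$. Set
$$K=4r(2r)^v,\qquad\Lambda=24\max\big\{(4r+1)^s,\ (k+1)(r+1)^{v(k+2)}\big\}.$$

**Lemma C.7 (Few Hard Phases).** *Let $\rho\ge0$ be an integer, and let $X^b\subseteq c^{-1}(b)$ satisfy $\mathrm{rk}(X^0)+\mathrm{rk}(X^1)+2\le\rho$. Then at most $r(3K)^\rho$ completed phases have $\mu_j(X^0,X^1)>\Lambda(3K)^\rho$.*

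**Proof.** Call these phases *hard*. We use induction on $\rho$. If either set is empty, a constant formula shows that no phase is hard. This covers $\rho\le1$.

Otherwise, by (B2), choose $\beta_b(h)$ for every $h$ and $b$ so that
$$X^b_h=\{x\in X^b:h(x)\ne\beta_b(h)\}$$
has smaller rank than $X^b$. This requires $\beta_b(c)=b$, so $c$ is good.

*Constructing pairs.* Go through the hard phases in order, trying to take one pair from each. Suppose $i-1<r$ pairs have been taken. Starting from $H_0=\emptyset$, enlarge $H_{i-1}$ to $H_i\subseteq\mathcal C$ by adding one concept for each attainable combination of a profile and a labeling of these $i-1$ pairs. By (B1), $|H_i|\le K$. Put
$$G^b=X^b\setminus\bigcup_{h\in H_i}X^b_h,\qquad\Psi_\ell=\bigwedge_S\phi_{S,\ell}\quad(\ell=0,1).$$
Here $S$ ranges over the samples of length at most $s-1$ on the first $i-1$ pairs that are consistent with a good concept. Each of $\Psi_0,\Psi_1,\Theta_i$ has size at most $\Lambda/24$ and uses only points from earlier phases.

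The current hard phase $j$ *succeeds* if there are $u^0\in G^0\cap Z_j$ and $u^1\in G^1\cap Z_j$ on which each of these three formulas takes equal values. In that case, take them as pair $i$.

*There are fewer than $r$ successes.* We check that $r$ successes would give a twin sequence, contrary to Lemma C.6.

Property (T3) holds by construction. The sets $H_i$ are nested, so no member of $H_i$ has an exception $\ge i$. This gives (T1).

For (T2), every $S$ in the conjunction is consistent with a good member of $H_i$, and that concept equals $b$ on $G^b$. Hence $\Psi_b(u_i^b)=1$. The two points agree on $\Psi_b$, so $\Psi_b(u_i^{1-b})=1$. Taken over both $b$, this is (T2).

*Failures are hard at a lower rank.* If phase $j$ fails, the three formulas determine the label on $(G^0\cup G^1)\cap Z_j$. A disjunctive normal form in three bits has at most $24$ literals, and negating a formula preserves its size. So $\mu_j(G^0,G^1)\le\Lambda$. Subadditivity and monotonicity give
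$$\mu_j(X^0,X^1)\le\Lambda+\sum_{h\in H_i}\big(\mu_j(X^0_h,X^1)+\mu_j(X^0,X^1_h)\big).$$
Since $\Lambda+2K\Lambda(3K)^{\rho-1}\le\Lambda(3K)^\rho$, one of the values of $\mu_j$ in the sum exceeds $\Lambda(3K)^{\rho-1}$.

Because the $H_i$ are nested, at most $2K$ pairs of sets occur in these sums over the entire construction. Each satisfies the induction hypothesis with $\rho-1$. The number of hard phases is thus at most $r+2Kr(3K)^{\rho-1}\le r(3K)^\rho$. ∎

**Proof of Theorem 4.1.** Let $\rho=2d^*+2$ and $L=\Lambda(3K)^\rho$. By Lemma C.1, every completed phase has $\mu_j(c^{-1}(0),c^{-1}(1))>L$. By Lemma C.7, at most $m=r(3K)^\rho$ phases are completed.

We have $\log K=O(vd)$, $\log\Lambda=2^{O(d)}$ and $\rho=2^{O(d)}$. So $m$ and $L$ are both $2^{2^{O(d)}}$, and Lemma C.1 gives the mistake bound. ∎

### C.3 The agnostic reduction

**Proof of Theorem 4.2.** We follow [BPS09, AHR26] and change only the pruning rule. Assume $T\ge M$, since otherwise the regret bound is trivial.

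For each $I\subseteq[T]$ with $|I|\le M$, an expert runs ShortVote, flips its prediction in the rounds of $I$, and feeds the result back as the label. ShortVote is well defined on every label sequence. Before each prediction, delete the experts whose outputs on $x_1,\dots,x_t$ are not locally consistent. Predict by Hedge with rate $\eta$ over the survivors.

Deletion can only lower the total weight. Let $\ell_t$ be the learner's conditional probability of error in round $t$. By Hoeffding's lemma, the final weight is at most
$$(eT/M)^M\exp\Big(-\eta\sum_t\ell_t+\eta^2T/8\Big).$$
For each $h\in\mathcal C$, the expert whose $I$ is the set of ShortVote's mistake rounds on $(x_t,h(x_t))_t$ outputs $h(x_t)$ in every round, so it is never deleted. Comparing its weight with the total and optimizing $\eta$ gives expected regret at most $\sqrt{\frac12TM\ln(eT/M)}$.

Experts with the same past outputs share one copy of ShortVote. By Lemma 3.1, at most $t^v$ copies are active at the start of round $t$. Each has made at most $M$ mistakes and so evaluates at most $2(2M+1)^{s-1}$ tests. Pruning needs only the samples of length at most $v+1$ that involve $x_t$, and there are at most $2(2t)^v$ of them. Summing over $t$ and using $2^v\le(2M+1)^{s-1}$ gives the query bound. ∎

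## Appendix D: Proof of Theorem 4.4

The following is a case of the bound in [AAD+23] on thresholds in convex hulls. We include a short proof. For a distribution $\pi$ on concepts, write $\mathrm{err}(\pi,D)=\mathbb E_{h\sim\pi}\,\mathrm{err}(h,D)$.

**Lemma D.1.** *Let $D_1,\dots,D_m$ be finitely supported distributions on examples, and let $\pi_0,\dots,\pi_m$ be finitely supported distributions on $\mathcal C$. Suppose $\mathrm{err}(\pi_i,D_j)\le1/9$ for $j\le i$ and $\mathrm{err}(\pi_i,D_j)\ge2/9$ for $j>i$. Then $m\le2^{O(d)}$.*

**Proof.** Let $n=\lfloor\log_2(m+1)\rfloor$ and draw $i$ uniformly from $\{0,\dots,2^n-1\}$. Binary search for $i$ asks $n$ questions of the form "is $i\ge j_t$?", and the answers are independent fair bits. In round $t$, draw $(x,y)\sim D_{j_t}$. Present $x$ with label $y$ if the answer is yes, and with label $1-y$ otherwise.

Every learner makes $n/2$ mistakes in expectation. A concept drawn from $\pi_i$ makes at most $n(\frac12\cdot\frac19+\frac12\cdot\frac79)=4n/9$. By (B3), $n/18=O(\sqrt{dn})$, so $n=O(d)$. ∎

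**Proof of Theorem 4.4.** Let $\kappa=1400v$, so that $s=2\kappa$ and the bound in (B5) is below $1/9$. Group the completed phases into *epochs* of $\kappa$ consecutive phases, and suppose $m$ epochs are complete. Let $D_{j,a}$ be the law of the example in a uniformly random mistake round of the $a$-th phase of epoch $j$. Let $D_j=\frac1\kappa\sum_aD_{j,a}$.

Fix $i\in\{0,\dots,m\}$, a distribution $\lambda$ on $\{1,\dots,i\}$, and a distribution $\nu$ on $\{i+1,\dots,m\}$. Write $D_\lambda$ and $D_\nu$ for the corresponding mixtures of the $D_j$. If one of the two ranges is empty, omit that part of the argument.

Draw an *early sample* of $\kappa$ independent examples from $D_\lambda$. Draw a *late sample* by choosing, independently for each $a\in[\kappa]$, an epoch $J_a\sim\nu$ and an example from $D_{J_a,a}$. The late examples are independent, their average law is $D_\nu$, and they come from distinct phases.

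Start with $S$ equal to the early sample, which is realizable. Go through the late instances in the order of their phases, and add each $x$ to $S$ with the label $\phi_{S,1}(x)$. This keeps $S$ realizable. Let $h$ be a concept consistent with the final $S$.

When $x$ is processed, $S$ has at most $s-1$ examples, all on mistake instances of earlier phases. So $\phi_{S,1}$ is one of the voters in the phase of $x$. Conditional on the $J_a$ and on the examples processed so far, the current example comes from a uniformly random mistake round of that phase. By Lemma C.1, it is mislabeled with probability at least $1/3$.

Thus $h$ has no error on the early sample and expected error at least $1/3$ on the late sample. By (B5),
$$\mathbb E\,\mathrm{err}(h,D_\lambda)\le\tfrac19,\qquad\mathbb E\,\mathrm{err}(h,D_\nu)\ge\tfrac29.\tag{2}$$

Consider the finite zero-sum game whose rows are the restrictions of concepts to the mistake instances of these epochs, and whose columns are $j\in[m]$. The row player receives $\frac19-\mathrm{err}(h,D_j)$ if $j\le i$, and $\mathrm{err}(h,D_j)-\frac29$ if $j>i$. Every mixed column strategy is a convex combination of some $\lambda$ and $\nu$, so (2) shows that the value is nonnegative. The minimax theorem gives a distribution $\pi_i$ as in Lemma D.1.

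Hence $m\le2^{O(d)}$, and at most $\kappa2^{O(d)}$ phases are completed. Since $v\le d$, Lemma C.1 gives $2^{O(d)}$ mistakes. Theorem 4.2 gives the agnostic statement. ∎

## Appendix E: Proofs of Theorems 5.1 and 5.2

Each construction below gives a random class, oracle and stream. Averaging then fixes a single choice that is at least as hard for the given learner.

### E.1 Queries of length at most $v$

Let $\mathcal C'$ consist of the constant $1$ and the indicators of all sets of size at most $v-1$. Let $c$ be uniformly random on $T$ fixed points and zero elsewhere. Put $\mathcal C=\mathcal C'\cup\{c\}$.

A learner that knows $\mathcal C$ can predict $0$ on new points until it has made $v-1$ mistakes. At most three concepts then remain consistent, and their majority vote leads to at most one more mistake. So $\mathcal C\in\mathcal F_{v,v}$ by (B2).

The class $\mathcal C'$ realizes every labeling of any $v$ distinct points. An ERM oracle can therefore answer all queries of length at most $v$ from $\mathcal C'$, independently of $c$. Every learner then makes $T/2$ expected mistakes on the $T$ points, even if it knows them in advance.

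### E.2 Hiding the current label

Let $z_1,\dots,z_n$ be independent uniform points of $[0,1]$, and let $b_1,\dots,b_n$ be independent fair bits. The target $c$ has $c(z_i)=b_i$ and is zero elsewhere.

Fix a finite list of vectors $(g_0,\dots,g_n)\in\{0,1\}^{n+1}$. Each defines a *center* $g$, which equals $g_i$ at $z_i$ and $g_0$ elsewhere. A point $x$ is a *correction* for $g$ if $g(x)\ne c(x)$.

A set $F$ is *admissible* for $g$ if $|F|\le q$ and all its points are corrections for $g$, except possibly the $z_i\in F$ of largest index. Define
$$\mathcal C=\{c\}\cup\{g\oplus\mathbb 1_F:\ g\text{ a center},\ F\text{ admissible for }g\}.$$
The centers *cover length $s$* if, for all values of the $b_i$ and every set $W$ of at most $s$ points, some center has at most $q$ corrections in $W$.

**Lemma E.1 (Hiding).** *Suppose the centers cover length $s$, and consider a learner making weak consistency queries of length at most $s$.*

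1. *For $T\le n$, it makes $T/2$ expected mistakes on the stream $(z_i,b_i)_{i\le T}$.*
2. *For $T>n$, its expected regret on a suitable random stream is at least $\frac14\sqrt{nT}$.*

*If all centers are constant functions, the same holds for a suitable ERM oracle.*

**Proof.** Subsets of admissible sets are admissible. By the covering assumption, on a set $W$ of at most $s$ points the target agrees with some $g\oplus\mathbb 1_F$ in which $F\subseteq W$ is admissible. Therefore
$$\mathcal C|_W=\{(g\oplus\mathbb 1_F)|_W:\ g\text{ a center},\ F\subseteq W\text{ admissible for }g\}.\tag{3}$$

Suppose $W$ contains none of $z_{i+1},\dots,z_n$. If $z_i\in F\subseteq W$, then $z_i$ has the largest index in $F$ and need not be a correction. So the pairs $(g,F)$ in (3), and their values on $W$, are determined by $z_1,\dots,z_i$ and $b_1,\dots,b_{i-1}$. The same is then true of every weak consistency answer on $W$.

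For constant centers, let the ERM oracle return the lexicographically first minimizing pair $(g,F)$ in (3), as the function $g\oplus\mathbb 1_F$. This is a valid answer by (3), and the entire function is determined by the same data.

Now present the points in order, and consider a simulated run in which, while $z_i$ is current, each query is answered as though it contained no later $z_j$. In this run the finitely many queried points are independent of the later $z_j$, so they avoid those points almost surely. The simulated and real runs thus coincide almost surely. In particular, $b_i$ is independent of the learner's view when it predicts on $z_i$. This proves item 1.

For item 2, divide the rounds into $n$ blocks, each of length at least $T/(2n)$. In block $i$, repeat $z_i$ with independent fair labels, and let $b_i$ be their majority, with ties broken at random. The $b_i$ are again independent fair bits. The answers during a block depend only on the labels of earlier blocks, so the learner's expected loss is $T/2$.

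By Khintchine's inequality, the expected loss of $c$ on a block of length $\ell$ is at most $\ell/2-\sqrt{\ell/8}$. Summing over the blocks gives regret at least $\frac14\sqrt{nT}$. ∎

It remains to choose centers and to bound the Littlestone dimension. For the latter we use (B2) and describe learners that know $\mathcal C$, including $c$. They repeat the label of any point seen before, so their mistakes occur on distinct points.

### E.3 Constant centers

**Proof of Theorem 5.1.** For $v\le3$ we have $s^*(v)=v+1$, and Section E.1 applies. For $v\ge4$, take $n=T$, $q=v-2$, and the two constant centers. They cover length $2q+1=2v-3$, so Lemma E.1 gives $T/2$ expected mistakes.

To bound the dimension, predict according to $c$ until two mistakes have had the same true label $\ell$. By then, some number $a\le1$ of mistakes have had true label $1-\ell$.

The true concept takes the value $\ell$ at two points where $c=1-\ell$. A modification of the constant $1-\ell$ can do so at most once, since such points are not corrections for that center. So the true concept is a modification of the constant $\ell$.

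It therefore takes the value $1-\ell$ at no more than $q$ points, of which $a$ are already known. Predicting $\ell$ on new points causes at most $q-a$ further mistakes. The total is at most $q+2=v$, so $\mathcal C\in\mathcal F_{v,v}$. ∎

### E.4 Random centers

**Proof of Theorem 5.2.** Put
$$q=\lceil0.8v\rceil,\quad w=\lceil0.246q\rceil,\quad n=\big\lfloor2^{2^{q/10^6}}\big\rfloor,\quad J=\lceil(w+1)\log_2(2n)\rceil+2.$$

*Choosing the centers.* Take $2^w$ centers with $g_0=0$ and all other entries independent and fair. We claim that, for large $v$, the following both hold with positive probability.

- **(a)** Every labeling of any $3q$ of the $z_i$ is within Hamming distance $q$ of some center.
- **(b)** Every labeling of any $w+1$ of the $z_i$ is consistent with fewer than $J$ centers.

One center is within distance $q$ of a given labeling of $3q$ points with probability at least
$$\binom{3q}{q}2^{-3q}\ge\frac{(27/32)^q}{3q+1}\ge\frac{2^{-0.2452q}}{3q+1}.$$
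So (a) fails with probability at most $(2n)^{3q}\exp\big(-2^{0.0008q}/(3q+1)\big)=o(1)$. Property (b) fails with probability at most
$$(2n)^{w+1}\binom{2^w}{J}2^{-(w+1)J}\le(2n)^{w+1}2^{-J}\le\tfrac14.$$

Fix centers satisfying both. Points outside $\{z_1,\dots,z_n\}$ are never corrections, so (a) shows that the centers cover length $3q\ge2.4v$. Lemma E.1 gives both lower bounds; for the mistake bound with $T>n$, pad the stream by repeating an example. It remains to show that the Littlestone dimension is at most $v$.

*First stage: a short list of centers.* Predict according to $c$ until $w+2$ mistakes occur. The true concept is then some $h=g\oplus\mathbb 1_F$. Each mistake point has $h\ne c$, so it is either a correction for $g$ outside $F$, or the single point of $F$ that is not a correction. Hence $g=1-c$ on at least $w+1$ of these points. By (b), this leaves at most $(w+2)J$ candidates for $g$.

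*Second stage: a biased vote.* Give each candidate weight $1$, and let $\varepsilon=10^{-3}$. On a new point $x$, predict $1-c(x)$ if the candidates that differ from $c$ at $x$ hold at least a $1-\varepsilon$ fraction of the weight. Otherwise predict $c(x)$. After a mistake, update as follows.

- If the true label is $c(x)$, multiply by $1-\varepsilon$ the weights of the candidates that differ from $c$ at $x$.
- If the true label is $1-c(x)$, multiply by $\varepsilon$ the weights of the other candidates.

In both cases the total weight is multiplied by at most $1-\varepsilon(1-\varepsilon)$. The true center is penalized only at points of $F$, and a penalty of the second kind requires a point that is not a correction. Its weight therefore stays at least $\varepsilon(1-\varepsilon)^q$. Using $-\ln(1-\varepsilon)\le\varepsilon/(1-\varepsilon)$, the number of mistakes in this stage is at most
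$$\frac{q}{(1-\varepsilon)^2}+\frac{\ln\big((w+2)J/\varepsilon\big)}{\varepsilon(1-\varepsilon)}\le1.0021q+0.0007q+O(\log q).$$

The two stages together have at most $1.249q+O(\log q)=0.9992v+O(\log v)$ mistakes. This is at most $v$ for large $v$, so $\mathcal C\in\mathcal F_{v,v}$. ∎
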